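# Competitive Exclusion between Nondegenerate Minimizers in Evolutionary Pattern Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of evolutionary pattern search algorithms (EPSAs) describes only the best point in the population. We ask whether the rest of the population can converge to a second minimizer. We consider unconstrained EPSAs whose step length is contracted by an integer factor $\tau$ and expanded by powers of $\tau$. If the best point converges to a nondegenerate minimizer $a$, then almost surely the population stays away from any given point $b$ that has an irrational coordinate $b_i\neq a_i$. No admissible selection or replacement rule prevents this.

For coordinate mutation steps, we determine how far the definition of an EPSA must be relaxed to avoid it. At the $k$th mesh refinement, the guaranteed probability of selecting the best point has a sharp threshold at $\exp(-\sqrt{\alpha_c\ln k})$, where $\alpha_c=2\ln\tau/\lceil 2n/N\rceil$, $n$ is the dimension and $N$ is the population size. If the population grows instead, its critical size has order $\ln k$. Growth can succeed exactly when $\tau\le3$ if crossover is allowed, and exactly when $\tau^n\le 2n+1$ if it is not. The negative halves of these thresholds hold for almost every pair $(a,b)$ when the Hessian at $a$ is diagonal. The positive halves hold with probability near one, for arbitrary nondegenerate minimizers, from nearby starting points.

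## 1 Introduction

We consider the use of evolutionary algorithms (EAs) to locate several local solutions of the problem

$$\min_{x\in\mathbf R^n} f(x).$$

This task is one of the usual reasons for keeping a population. *Niching methods* modify selection and replacement so that different individuals can approach different minimizers.

Evolutionary pattern search algorithms (EPSAs) are a class of adaptive EAs with a convergence theory for nonconvex problems. Hart [9] proves that their best points satisfy $\liminf_t\|\nabla f(x_t^*)\|=0$ almost surely when $f$ is continuously differentiable and has compact level sets. His analysis places only two demands on selection and replacement: the best point must be kept, and it must be selected with probability at least $\pi>0$. This appears to leave room for almost any niching method, so it is natural to ask whether an EPSA can converge to two minimizers.

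Our main result is that it typically cannot. Suppose that the step length is contracted by an integer factor $\tau$, as in the usual choice $\tau=2$, and expanded by powers of $\tau$. If $a$ is a nondegenerate minimizer and $b$ has an irrational coordinate $b_i\ne a_i$, then

$$P\left(x_t^*\to a\ \text{ and }\ b\text{ is a limit point of the population}\right)=0 .$$

A companion result covers global minimizers, between which the best point might alternate. For example, on $f(x)=(x^2-2)^2$ every such EPSA has probability zero of approaching both $\sqrt2$ and $-\sqrt2$. These results hold even if selection and replacement are told where the minimizers are. Individuals near $b$ may survive forever, but the shared step length shrinks too quickly for them to arrive.

We then examine two remedies for EPSAs with coordinate mutation steps. The first lets $\pi$ decrease as the mesh is refined, and we find the exact worst-case threshold for its rate of decrease. The second lets the population grow, and here crossover can decide the outcome. For $\tau=2$ and $n\ge3$, logarithmic growth suffices with uniform crossover and nearby starting points. Without crossover, no rate of growth suffices in the worst case.

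Section 2 reviews EPSAs and related work. Section 3 states our three theorems and proves their negative parts. Section 4 constructs the algorithms that prove the positive parts, and Section 5 discusses the scope of these results.

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th coordinate vector, and $\langle z\rangle$ for the distance from $z\in\mathbf R$ to the nearest integer. Fix an integer $\tau\ge2$ and let $G_k=\tau^{-k}\mathbf Z^n$. Throughout, $f$ is continuous and its level sets $\{x\mid f(x)\le f(y)\}$ are compact. A local minimizer is *nondegenerate* if $f$ is twice continuously differentiable near it and the Hessian there is positive definite.

We use four standard facts [6]. In the first two, $\{\mathcal F_j\}$ is an increasing sequence of $\sigma$-fields.

- If $H$ belongs to the $\sigma$-field that they generate, then $P(H\mid\mathcal F_j)\to 1_H$ almost surely (Lévy's zero-one law).
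- If $W_j\in\mathcal F_{j+1}$, then almost surely on $\{\sum_jP(W_j\mid\mathcal F_j)=\infty\}$ infinitely many $W_j$ occur (the conditional Borel-Cantelli lemma).
- A series of independent $[0,1]$-valued variables diverges almost surely if the series of their means diverges.
- For almost every $z\in\mathbf R^d$, the sequence $\tau^kz$ is equidistributed modulo one. This follows from the ergodic theorem.

### 2.1 Evolutionary Pattern Search

Figure 1 describes the EPSAs of [9] with contraction factor $1/\tau$. The set $S\subset\mathbf Z^n$ consists of $m$ mutation offsets that positively span $\mathbf R^n$, and $\bar s=\max_{s\in S}\|s\|$. The crossover and mutation probabilities satisfy $\chi<1$ and $\mu>0$. The expansion factor $\lambda_t$ lies in $\{1,\tau,\dots,\tau^L\}$. Each coordinate of a point produced by crossover is the corresponding coordinate of one of its parents.

Hart allows any rational initial population and step length. Rescaling by a common denominator and absorbing the step length into $S$ gives the normalization used here.

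```
Given Δ(0) = τ^(-k0) and a population X(0) in G_k0, with no offset marked
Repeat t = 0, 1, ...
    Pool = selection(X(t))
    Create N offspring independently, each as follows:
        With probability χ, x = crossover of two uniform draws from Pool
        Otherwise, x = one uniform draw from Pool
        With probability μ:
            Draw s uniformly from S
            If x = x*(t), mark s
            x = x + Δ(t) s
    X(t+1) = compose(X(t), offspring)
    Δ(t+1) = Δ(t)
    If f(x*(t+1)) < f(x*(t)):
        Erase the marks
        If x*(t+1) - x*(t) is in Δ(t) S, then Δ(t+1) = λ(t) Δ(t)
    Else if every offset is marked:
        Erase the marks
        Δ(t+1) = Δ(t) / τ
```

Figure 1: **An EPSA with contraction factor $1/\tau$**

We call the best point $x_t^*$ the *leader*. It changes only when an offspring is strictly better, and then a best offspring replaces it. The **selection** function returns $N$ points of $X_t$, with repetitions allowed. Given the past, these include the leader with probability at least $\pi$. The **compose** function returns $N$ points from $X_t$ and the offspring, again with repetitions allowed, and always includes $x_{t+1}^*$.

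Otherwise these functions and the choice of $\lambda_t$ are arbitrary. They may be randomized, and they may use the entire history and any information about $f$.

### 2.2 Related Work

Rigorous analyses of niching have concentrated on bit strings. Friedrich, Oliveto, Sudholt and Witt [7] show that crowding and fitness sharing can find both optima of a bimodal function, and Covantes Osuna and Sudholt [2] do the same for clearing. Sudholt [16] surveys this work. The outcome in that setting depends on the niching method, and there is no step length to adapt.

For continuous problems, Shir and Bäck [15] introduce niching into evolution strategies, and Custódio and Madeira [3] run several direct searches side by side. Hart [10] extends the EPSA convergence theory to individuals that carry their own step lengths. We know of no earlier result on whether a shared step length permits convergence to several minimizers.

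The closest negative results concern premature convergence. Rudolph [14] shows that a shrinking step length can confine an elitist EA to a local minimum, and Glasmachers [8] gives further examples of stalling. Huang and Zhang [11] prove non-convergence for a randomized direct search method by bounding the sum of its step lengths. We use this idea in Proposition 1. We also use Torczon's lattice argument [17] and local estimates like those of Dolan, Lewis and Torczon [5].

Those negative results describe failures of the best point. In our setting the best point converges to a minimizer, and its convergence makes the other individuals fail. The failure has probability one and affects every admissible niching method.

## 3 Competitive Exclusion

### 3.1 Overview

Near a nondegenerate minimizer, the leader causes a mesh refinement after a bounded expected number of generations. The expected sum of all future step lengths is therefore a bounded multiple of the present one. Crossover creates no new coordinate values, so this sum limits how far any coordinate of the population can advance. A niche that falls far enough behind is unlikely to recover. Since the mutations are random, it has infinitely many chances to fall that far behind.

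### 3.2 Definitions

Let $\mathcal F_t$ be the history before generation $t$, and let

$$\Lambda=\{b\in\mathbf R^n\mid\liminf_{t\to\infty}\operatorname{dist}(b,X_t)=0\}$$

be the set of limit points of the population.

**Stages.** For $k\ge k_0$, let $T_k$ be the first time at which $\Delta_t=\tau^{-k}$. *Stage $k$* consists of the generations $T_k\le t<T_{k+1}$. It follows from Figure 1 that

$$X_t\subset G_k\quad\text{for } t\le T_{k+1},\tag{1}$$

and that for $k>k_0$,

$$f(x^*_{T_k}+\tau^{1-k}s)\ge f(x_{T_k}^*)\quad\text{for all }s\in S.\tag{2}$$

**Schedules.** We allow $N$ and $\pi$ to take values $N_k$ and $\pi_k>0$ in stage $k$. These sequences are deterministic, with $N_k$ nondecreasing and $\pi_k$ nonincreasing. Constant schedules give the EPSAs of [9].

Every $T_k$ is almost surely finite, by the argument of [9]. If stage $k$ never ended, the leaders would lie in a finite subset of $G_k$, so improvements and expansions would cease. Each later generation would mark a new offset with probability bounded below, and contractions would end the stage.

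**Exclusion and coexistence.** We say that *exclusion holds* for a class of EPSAs if almost every pair $(a,b)\in\mathbf R^{2n}$ has the following property. For every $f$ that has a nondegenerate minimizer with diagonal Hessian at $a$, every EPSA in the class and every start,

$$P(x_t^*\to a\text{ and }b\in\Lambda)=0.\tag{3}$$

Given finitely many nondegenerate minimizers of some $f$, we say that *coexistence is possible* if some EPSA in the class has the following property. When it starts with $\Delta_0=\tau^{-k_0}$ from the points of $G_{k_0}$ nearest to these minimizers, the probability that $\operatorname{dist}(b,X_t)\to0$ for each of them tends to one as $k_0\to\infty$.

### 3.3 Convergence Analysis

Our first theorem applies to any set of offsets and does not require a diagonal Hessian.

**Theorem 1** *Let $N$ and $\pi$ be constant.*

*(a) If $a$ is a nondegenerate minimizer and $b$ has an irrational coordinate $b_i\ne a_i$, then (3) holds.*

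*(b) Suppose that all global minimizers of $f$ are nondegenerate. Let $a$ and $b$ be two of them such that, for some $i$,*

$$a_i\neq b_i\quad\text{and}\quad\limsup_{k\to\infty}\min\{\langle\tau^ka_i\rangle,\langle\tau^kb_i\rangle\}>0.\tag{4}$$

*Then $P(a\in\Lambda\text{ and }b\in\Lambda)=0$.*

Every irrational $z$ has $\limsup_k\langle\tau^kz\rangle>0$, because $\langle\tau y\rangle=\tau\langle y\rangle$ whenever $\langle y\rangle<1/(2\tau)$. Thus (4) holds if $a_i=-b_i$ is irrational. By equidistribution, it also holds for almost every pair. Some arithmetic condition is needed, since a minimizer in the initial population can simply be kept.

The next two theorems give the thresholds for the two remedies.

**Theorem 2** *Let $S=\{\pm e_1,\dots,\pm e_n\}$, let $N$ be constant, and suppose that $(\ln\pi_k)^2/\ln k\to\alpha\in[0,\infty]$. Define*

$$\alpha_c=\frac{2\ln\tau}{\lceil 2n/N\rceil}.$$

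*(a) If $\alpha<\alpha_c$, then exclusion holds.*

*(b) If $\alpha>\alpha_c$, then coexistence is possible for any set of at most $N$ nondegenerate minimizers. Moreover, it occurs on an event $\Omega$, of probability tending to one as $k_0\to\infty$, for which $\sup_k\mathbf E[(T_{k+1}-T_k)1_\Omega]<\infty$.*

**Theorem 3** *Let $S=\{\pm e_1,\dots,\pm e_n\}$ and let $\pi$ be constant.*

*(a) If $N_k=o(\ln k)$, then exclusion holds.*

*(b) If $\tau\ge4$, or if $\chi=0$ and $\tau^n>2n+1$, then exclusion holds for every schedule $N_k$.*

*(c) Let $\tau\le3$. For any finite set of nondegenerate minimizers there is a constant $C$ such that coexistence is possible whenever $N_k\ge C\ln k$ for all large $k$. If $\tau^n\le2n+1$, this remains true with $\chi=0$.*

### 3.4 Proof of Theorem 1

The letters $c$ and $C$ denote positive constants that may change from line to line. All constants may depend on $f$ and on the fixed parameters of the algorithm, but not on the time, the stage or $k_0$.

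Let $A$ be a finite set of nondegenerate minimizers with a common value $f_A$. Let $U=\{x\mid\operatorname{dist}(x,A)\le\rho\}$, and put $\varphi=\sqrt{f-f_A}$ near $A$. Lemma 1 collects the local properties of $f$ that we need.

**Lemma 1** *There is a constant $C_0\ge1$ such that the following hold for all sufficiently small $\rho$.*

*(i) If $x,y\in U$ and $f(y)\le f(x)$, then $\operatorname{dist}(y,A)\le C_0\operatorname{dist}(x,A)$.*

*(ii) If $x\in U$ and $\operatorname{dist}(x,A)\ge C_0\Delta>0$, then $\varphi(x+\Delta s)\le\varphi(x)-\Delta/C_0$ for some $s\in S$.*

**Proof.** Write $D=\operatorname{dist}(x,A)$. Within distance $2\rho$ of $A$ we have $cD\le\varphi(x)\le CD$ and $\|\nabla f(x)\|\ge cD$, and the Hessian is bounded. This gives (i).

Since $S$ positively spans $\mathbf R^n$, some $s\in S$ has $\nabla f(x)^Ts\le-c\|\nabla f(x)\|$. If $\Delta\le D/C_0$ and $C_0$ is large, Taylor's theorem gives $f(x+\Delta s)-f(x)\le-cD\Delta$. Dividing by $\varphi(x+\Delta s)+\varphi(x)\le CD$ gives (ii). ■

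Consider a generation in stage $k$ that begins with $u\geq 1$ unmarked offsets. We call it *active* if it marks at least $\min\{N_k,u\}$ of them. Let $w=(1-\chi)\mu/m$. When the leader is in the pool, a given offspring is a copy of the leader mutated by a given offset with probability at least $w/N_k$.

**Lemma 2** *There is a constant $c_0\in(0,1)$, independent of $N_k$, such that each generation $t$ of stage $k$ is active with probability at least $c_0\pi_k$ given $\mathcal F_t$.*

**Proof.** Suppose that the leader is in the pool. Choose $v=\min\{N_k,u\}$ unmarked offsets, and assign to each a separate group of $\lfloor N_k/v\rfloor\ge N_k/(2m)$ offspring. Independently, each group marks its offset with probability at least $1-e^{-w/(2m)}$. Take $c_0=(1-e^{-w/(2m)})^m$. ■

**Lemma 3** *There is an integer $R$ with the following property for every $k>k_0$. Consider the generations $t$ of stage $k$ for which the leader lies in $U$ at all times from $T_k$ through $t$. At most $R$ of them are active, and all have $\Delta_t\le R\tau^{-k}$.*

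**Proof.** By (2) and Lemma 1, the leaders of these generations lie within $C_0^2\tau^{1-k}$ of $A$. By (1), they take at most $B$ values, where $B$ is independent of $k$. There are thus fewer than $B$ improvements between these generations, and $\Delta_t\le\tau^{LB}\tau^{-k}$.

Since $\Delta_t\ge\tau^{-k}$ during the stage, there are at most $LB$ contractions between these generations. The marks are therefore erased at most $(L+1)B$ times between them. Each stretch without an erasure contains at most $m$ active generations. ■

We measure progress toward a point $b$ by

$$d_t=\min_{x\in X_t}|x_i-b_i|$$

for a fixed coordinate $i$. When $\chi=0$, we may instead take $d_t=\min_{x\in X_t}\|x-b\|_\infty$. In either case,

$$d_{t+1}\ge d_t-\bar s\Delta_t.\tag{5}$$

Let $C_1=6\bar sR^2/c_0$, and call stage $k$ *lost* if $d_{T_k}\ge C_1\tau^{-k}/\pi_k$. Let $W(k,K)$ be the event that either stage $k+K$ is lost or the leader is outside $U$ at some time in $[T_k,T_{k+K}]$. All of our negative results use the following criterion.

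**Proposition 1** *Suppose that $\pi_{k+1}\ge\frac34\pi_k$ for all large $k$. Let $k_j$ and $K_j\ge1$ be deterministic, with $k_j+K_j\le k_{j+1}$. Then almost surely, if*

$$\operatorname{dist}(x_t^*,A)\to0\quad\text{and}\quad\sum_jP\big(W(k_j,K_j)\mid\mathcal F_{T_{k_j}}\big)=\infty,\tag{6}$$

*then $b\notin\Lambda$.*

**Proof.** Fix a large $k$, and let $\sigma$ be the first time $t\ge T_k$ with $x_t^*\notin U$. For $l\ge k$, Lemmas 2 and 3 show that the number of generations of stage $l$ before $\sigma$ has conditional expectation at most $R/(c_0\pi_l)$. Hence

$$\mathbf E\Big[\sum_{T_k\le t<\sigma}\bar s\Delta_t\ \Big|\ \mathcal F_{T_k}\Big]\le\frac{\bar sR^2}{c_0}\sum_{l\ge k}\frac{\tau^{-l}}{\pi_l}\le\frac{C_1\tau^{-k}}{2\pi_k},$$

because consecutive terms of the series have ratio at most $2/3$. If $\sigma=\infty$ and $b\in\Lambda$, then (5) shows that the sum inside the expectation is at least $d_{T_k}$.

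Let $H_l$ be the event that $b\in\Lambda$ and $x_t^*\in U$ for all $t\ge T_l$. Markov's inequality gives $P(H_l\mid\mathcal F_{T_k})\le1/2$ whenever $k\ge l$ is large and stage $k$ is lost. By Lévy's zero-one law, almost surely on $H_l$ only finitely many stages are lost.

On the event (6), the conditional Borel-Cantelli lemma shows that infinitely many $W(k_j,K_j)$ occur. The leader eventually remains in $U$, so infinitely many stages are lost. If in addition $b\in\Lambda$, then some $H_l$ occurs, and we have just shown that this combination has probability zero. ■

It remains to show that a niche can fall behind. We use the coordinate form of $d_t$. Let $U'$ be the part of $U$ around those $a\in A$ with $a_i\ne b_i$. Take $\rho$ so small that $|a_i-b_i|\ge3\rho$ for these points, and so that the balls of radius $2\rho$ about the points of $A$ are disjoint. We call generation $t$ *blocked* if it is active and

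$$d_{t+1}\ge\min\{d_t,\rho\},\qquad x_{t+1}^*\notin U\setminus U'.$$

**Lemma 4** *Suppose that $t$ is in stage $k$, $x_t^*\in U'$ and $\bar s\Delta_t\le\rho$. Given $\mathcal F_t$, generation $t$ is blocked with probability at least $\pi_k(w/N_k)^{N_k}$. If $U'=U$, this probability is at least $\pi_ke^{-CN_k}$.*

**Proof.** For the first bound, require that every offspring be a mutated copy of the leader, and that the first $v=\min\{N_k,u\}$ use distinct unmarked offsets. All offspring then lie within $2\rho$ of a point $a\in A$ with $|a_i-b_i|\ge3\rho$, so the generation is blocked.

If $U'=U$, impose this requirement only on the first $v\le m$ offspring. Before mutation, each other offspring has the $i$th coordinate of some member of $X_t$. The $i$th entries of the offsets take both signs, so with probability at least $1/m$ this coordinate is not moved closer to $b_i$. The resulting probability is at least $\pi_k(w/N_k)^mm^{-N_k}\ge\pi_ke^{-CN_k}$. ■

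**Lemma 5** *Let $\pi$ be constant, let $\varepsilon>0$, and fix $K\geq1$ with $\varepsilon\tau^K\ge C_1/\pi$. Suppose that $k$ is large, $\langle\tau^{k-1}b_i\rangle\ge\varepsilon$ and $x_{T_k}^*\notin U\setminus U'$. Then*

$$P(W(k,K)\mid\mathcal F_{T_k})\ge p^{RK+1},$$

*where $p$ is either applicable bound of Lemma 4, evaluated at stage $k+K$.*

**Proof.** Follow the algorithm from $T_k$ until the leader is outside $U$ or time $T_{k+K}$ is reached. As long as the generations of this run are blocked, the leader remains in $U'$ until the run ends, and Lemma 3 gives $\bar s\Delta_t\le\rho$. Thus Lemma 4 continues to apply. The run has at most $RK$ active generations, so all of its generations are blocked with probability at least $p^{RK+1}$.

By (1), $d_{T_k}\ge\varepsilon\tau^{1-k}$. If every generation is blocked and the leader stays in $U$, then

$$d_{T_{k+K}}\ge\min\{\varepsilon\tau^{1-k},\rho\}\ge C_1\tau^{-k-K}/\pi,$$

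so stage $k+K$ is lost. ■

We can now prove Theorem 1.

**Proof.** For (a), take $A=\{a\}$, so that $U'=U$. Since $b_i$ is irrational, there is an $\varepsilon>0$ with $\langle\tau^{k-1}b_i\rangle\ge\varepsilon$ for infinitely many $k$. Choose a sequence of these indices with gaps of at least $K$. Lemma 5 bounds the terms of the series in (6) below by a positive constant, and Proposition 1 gives (3).

For (b), let $A$ be the set of global minimizers. It is finite because it is compact and its points are isolated. If $a\in\Lambda$, then $f(x_t^*)\to f_A$ and hence $\operatorname{dist}(x_t^*,A)\to0$.

By (4), we can choose $\varepsilon>0$ and indices $k_j$, with gaps of at least $K$, for which both $\langle\tau^{k_j-1}a_i\rangle$ and $\langle\tau^{k_j-1}b_i\rangle$ are at least $\varepsilon$. The $i$th coordinate of any point of $A$ differs from at least one of $a_i$ and $b_i$. For each large $j$, Lemma 5 therefore applies either to $b$ or with $a$ in the role of $b$. One of the two corresponding series in (6) diverges. By Proposition 1, almost surely $a$ and $b$ are not both in $\Lambda$. ■

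### 3.5 Proof of the Exclusion Thresholds

From now on $S=\{\pm e_1,\dots,\pm e_n\}$, so $m=2n$ and $\bar s=1$. In this section $A=\{a\}$, the Hessian $H$ at $a$ is diagonal, and the coordinate form of $d_t$ uses $i=1$. We discard the null set of pairs with $a_1=b_1$, so $U'=U$.

The next lemma shows that the leader has nothing to improve during a run of zeros in the base $\tau$ expansion of $a$.

**Lemma 6** *Let $k$ be large and let $K\ge1$. Suppose that*

$$\operatorname{dist}(a,G_{k-1})\le\tau^{-k-K}/(4C_0).\tag{7}$$

*Then from time $T_k$, for as long as the leader remains in $U$, each stage $l$ with $k\le l<k+K$ has constant step length $\tau^{-l}$ and ends no later than its $\lceil m/N_l\rceil$th active generation.*

**Proof.** Put $\delta=\tau^{1-k}$, let $z\in G_{k-1}$ be nearest to $a$, and suppose that $x=x_{T_k}^*\in U$. By (1), (2) and Lemma 1, we have $x\in G_{k-1}$ and $\|x-a\|\le C_0\delta$. If $x_j\ne z_j$, then $|x_j-a_j|\ge3\delta/4$. A step of length $\delta$ toward $a_j$ then changes $f$ by

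$$\tfrac12H_{jj}\big(\delta^2-2\delta|x_j-a_j|\big)+o(\delta^2)\le-\tfrac14H_{jj}\delta^2+o(\delta^2)<0 .$$

This contradicts (2), so $x=z$.

Any $y\in U$ with $f(y)<f(z)$ satisfies $\|y-z\|\le(C_0+1)\|z-a\|<\tau^{-k-K}$, so it is not in $G_{k+K}$. These stages therefore contain no improvement within $U$. Consequently there are no expansions, and the marks accumulate until a contraction ends the stage. ■

**Proof of Theorem 2(a).** Let $r=\lceil m/N\rceil$ and choose $\alpha<\alpha'<\alpha''<\alpha_c$. Since $\pi_k$ is only a lower bound on a probability, we may decrease it and assume that $\pi_k=\exp(-\sqrt{\alpha'\ln k})$ for large $k$. Put

$$K=K(k)=\left\lceil\sqrt{\alpha''\ln k}\,/\ln\tau\right\rceil .$$

Then $\pi_{k+1}/\pi_k\to1$ and $\tau^K\pi_{k+K}\to\infty$.

Call $k$ *favorable* if digits $k$ through $k+2K$ of the fractional part of every coordinate of $a$ are zero, and digits $k$ and $k+1$ of the fractional part of $b_1$ are $0$ and $1$. All digits are in base $\tau$. For large favorable $k$, condition (7) holds, and (1) gives $d_{T_k}\ge\tau^{-k-1}$.

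Fix such a $k$. For $0\le j<K$, let $\ell_j=\lfloor\tau^{j-1}/(2rK)\rfloor$. We place a requirement on stage $k+j$, which is waived once the leader has left $U$. The probabilities below are conditional on the history before the stage.

- If $\ell_j=0$, we require that every generation of the stage be blocked. By Lemmas 4 and 6, this has probability at least $(c\tau^{-K})^r$. Here $\tau^j<2r\tau K$, so the probability is at least $(c\tau^{j-K}/K)^r$. The quantity $\min\{d_t,\rho\}$ does not decrease in such a stage.

- If $\ell_j\ge1$, we require that the stage last at most $r\ell_j$ generations. By Lemma 6, it suffices that each of $r$ consecutive groups of $\ell_j$ generations contain an active one, until the stage ends. By Lemma 2, this has probability at least $(1-\exp(-c_0\tau^{-K}\ell_j))^r\ge(c\tau^{j-K}/K)^r$. By (5), $d_t$ decreases in such a stage by at most $r\ell_j\tau^{-k-j}\le\tau^{-k-1}/(2K)$.

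If all requirements are met and the leader stays in $U$, then $d_{T_{k+K}}\ge\tau^{-k-1}/2$. Since $\tau^K\pi_{k+K}\to\infty$, stage $k+K$ is lost. Thus

$$P(W(k,K)\mid\mathcal F_{T_k})\ge\left(\frac cK\right)^{rK}\tau^{-rK(K+1)/2}=k^{-\alpha''/\alpha_c+o(1)}.\tag{8}$$

It remains to find enough favorable indices. Choose $\gamma>1$ and $\beta$ with $\gamma\alpha''/\alpha_c<\beta<1$, and let $k_j=\lfloor j^\gamma\rfloor$. For large $j$, the intervals $[k_j,k_j+2K(k_j)]$ are disjoint and the bound (8) at $k_j$ is at least $j^{-\beta}$.

Draw $(a,b)$ uniformly from a unit cube with integer vertices. For large $j$, the events that $k_j$ is favorable are independent and have probability $\tau^{-n(2K(k_j)+1)-2}=j^{-o(1)}$. The sum of $j^{-\beta}$ over the favorable $k_j$ therefore diverges for almost every $(a,b)$. The exceptional set does not depend on $f$ or on the particular EPSA. Proposition 1 now gives (3). ■

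**Proof of Theorem 3(a).** For almost every $b$, the indices with $\langle\tau^{k-1}b_1\rangle\ge1/4$ have positive density. At these indices, Lemma 5 and the second bound of Lemma 4 give $P(W(k,K)\mid\mathcal F_{T_k})\ge k^{-o(1)}$, with $K$ fixed. Keeping every $K$th such index makes the series in (6) diverge, and Proposition 1 applies. ■

**Proof of Theorem 3(b).** If $N_k$ is bounded, then part (a) applies. We may therefore assume that $N_k\ge m$ for large $k$.

First suppose that $\chi=0$ and $\tau^n>2n+1$, and use $d_t=\min_{x\in X_t}\|x-b\|_\infty$. Define

$$D_K=\Big\{\sum_{j=1}^K\tau^{-j}s_j\ \Big|\ s_j\in S\cup\{0\}\Big\}.$$

In the torus $\mathbf R^n/\mathbf Z^n$, consider the points within distance $C_1\tau^{-K-1}/\pi$ of $D_K$ in the maximum norm. They form a closed set of measure at most $C(2n+1)^K\tau^{-nK}$. Fix $K$ so that this is less than one. The complement $O$ is then open and nonempty.

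For almost every $(a,b)$, equidistribution gives infinitely many $k$ for which (7) holds and $\tau^{k-1}b\in O$ modulo one. For such a $k$, the $K$ generations starting at $T_k$ are all active with conditional probability at least $(c_0\pi)^K$.

Suppose that this happens, that $k$ is large, and that the leader stays in $U$. By Lemma 6, each of these generations is an entire stage. A line of descent receives at most one mutation per generation, so

$$\tau^{k-1}X_{T_{k+K}}\subset\mathbf Z^n+D_K .$$

By the choice of $O$, stage $k+K$ is lost. Hence $P(W(k,K)\mid\mathcal F_{T_k})\ge(c_0\pi)^K$, and Proposition 1 applies along a subsequence with gaps of at least $K$.

Now suppose that $\tau\ge4$, with any $\chi$. The first coordinate of an offspring is inherited from one parent and is then changed by $0$ or $\pm\Delta_t$. The same argument therefore applies to first coordinates, using the coordinate form of $d_t$, the circle $\mathbf R/\mathbf Z$, and $\{0,\pm1\}$ in place of $S\cup\{0\}$. The measure bound becomes $C3^K\tau^{-K}$, which again tends to zero. ■

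## 4 EPSAs That Maintain Several Minimizers

Fix $h$ nondegenerate minimizers, which we call the *targets*. Their values and Hessians are arbitrary. We apply Lemma 1 to each target separately, with common constants and disjoint neighborhoods. Both constructions take $\lambda_t=1$ and assume that $k_0$ is large.

### 4.1 Selecting the Leader Less Often

The first EPSA is a form of crowding [12]. It keeps one *representative* for each of the $h\le N$ starting points and fills the rest of the population with copies. In each generation the pool consists of $N$ copies of a single representative, so crossover has no effect. A best offspring replaces this representative if it is strictly better. The leader is thus always a representative.

A representative is *settled* if every offset has been tried at its present position with the present step length. A stage ends exactly when the leader becomes settled. Figure 2 gives the selection rule.

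```
With probability π_k, select the leader      (a forced generation)
Otherwise:
    If some representative other than the leader is unsettled, select one
    Else select the leader
```

Figure 2: **Selection in stage $k$**

**Proof of Theorem 2(b).** By Lemma 1(i) and induction, each representative and its offspring stay within $C\tau^{-k_0}\le\rho$ of its target.

Call a stage *clean* if all representatives are settled when it ends, and regard stage $k_0-1$ as clean. By Lemma 1, after a clean stage $k$ every representative remains forever within $C\tau^{-k}$ of its target. For coexistence it therefore suffices to obtain infinitely many clean stages.

Suppose that stage $k$ is clean. We first bound the length of stage $k+j$, in which $\Delta=\tau^{-k-j}$. In each generation we designate one offset. If the selected representative is at distance at least $C_0\Delta$ from its target, we designate an offset given by Lemma 1(ii). Otherwise we designate an untried offset, which exists because the selected representative is unsettled. The first offspring uses the designated offset with probability $\mu/m$.

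Each such use of the first kind decreases $\varphi$ by at least $\Delta/C_0$, so there are at most $C\tau^j$ of them. There are at most $C$ uses of the second kind, since only boundedly many mesh points lie within $C_0\Delta$ of a target and a representative never returns to a point it has left. From any time in stage $k+j$, the conditional expectation of its remaining length is therefore at most $C_2\tau^j$, for a constant $C_2$.

If all representatives other than the leader are settled at the start of some generation, then only the leader is selected until the stage ends, and the stage is clean. Thus, in a stage that is not clean, the leader is selected only in forced generations. At least $r=\lceil m/N\rceil$ of these are needed to mark every offset.

From any time in stage $k+j$, the probability of another forced generation in that stage is at most their expected number, which is at most $C_2\tau^j\pi_{k+1}$. Applying this bound $r$ times shows that stage $k+j$ fails to be clean with conditional probability at most $(C_2\tau^j\pi_{k+1})^r$.

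Let $J_k=\lfloor\log_\tau(1/(C_2\pi_{k+1}))\rfloor$, which tends to infinity. For $0\le j\le J_k$ we obtain

$$P(\text{stage }k\text{ is clean and none of the next }j\text{ is})\le\prod_{i=1}^j\tau^{r(i-J_k)}\le\tau^{-rj(J_k-1)/2}.\tag{9}$$

At $j=J_k$, this bound is $\exp(-(1+o(1))(\ln\pi_{k+1})^2/\alpha_c)$. Since $\alpha>\alpha_c$, it is at most $k^{-\beta}$ for some $\beta>1$ and all large $k$.

Let $\Omega$ be the event that every clean stage $k\ge k_0-1$ is followed by another within $J_k$ stages. Then

$$P(\Omega)\ge1-\sum_{k\ge k_0-1}k^{-\beta},$$

which tends to one as $k_0\to\infty$. On $\Omega$, every representative converges to its target.

Finally, take $k_0$ so large that every $J_k$ with $k\ge k_0-1$ is at least $5$. On $\Omega$, the last clean stage before stage $l$ is $k=l-1-j$ for some $0\le j<J_k$. Combining (9) with the bound on the length of a stage gives

$$\mathbf E[(T_{l+1}-T_l)1_\Omega]\le\sum_{j\ge0}C_2\tau^{j+1}\tau^{-2j},$$

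which is finite and independent of $l$. ■

### 4.2 Enlarging the Population

The second EPSA is a form of clearing [13]. Its *niches* are the balls of radius $\tau^{-k_0/2}$ about the starting points. The **compose** function keeps the leader and the $M$ best distinct points in each niche, or all of them if there are fewer than $M$. It fills the remaining places with copies. The constant $M$ is chosen below.

The population has at most $Q=hM+1$ distinct points, and **selection** places each of them in the pool at least $\lfloor N_k/Q\rfloor$ times. We take $0<\mu<1$. When crossover is needed, we take $0<\chi<1$ and use uniform crossover, which chooses the parent of each coordinate by a fair coin.

Once $N_k\ge Q$, a draw from the pool returns any given member of the population with probability at least $1/(2Q)$. Hence each offspring realizes any prescribed choice of parents, inherited coordinates and mutation (including no mutation) with probability at least some $c_1>0$ that is independent of $N_k$.

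**Proof of Theorem 3(c).** For each target $b$ we construct nonempty sets $Z_k\subset G_k$ of at most $n$ points with three properties:

1. $Z_{k_0}$ consists of the starting point nearest to $b$.
2. Each point of $Z_k$ is a possible offspring of points of $Z_{k-1}$ at step length $\tau^{-k}$.
3. Each point of $Z_k$ lies within $C_3\tau^{-k}$ of $b$, where $C_3=\sqrt n\,\tau^n$.

We first show that these sets suffice. For large $k_0$, the niche of $b$ contains every $Z_k$ and lies within distance $\rho$ of $b$. By Lemma 1(i), any point of the niche that is at least as good as a point of $Z_k$ lies within $C_0C_3\tau^{-k}$ of $b$. Choose $M$ to bound the number of points of $G_k$ in such a ball, uniformly in $k$. A point of $Z_k$ that is present or created in stage $k$ is then kept through time $T_{k+1}$.

If the sets $Z_{k-1}$ of all targets are present at time $T_k$, then the first generation of stage $k$ creates all of the sets $Z_k$, except with probability at most $hne^{-c_1N_k}$. When $N_k\ge(2/c_1)\ln k$, the sum of these probabilities over $k>k_0$ tends to zero as $k_0\to\infty$. This gives coexistence.

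We now construct the sets using crossover. Let $b^{k_0}$ be the starting point. Since $\tau\le3$, an interval of length $\tau^{1-k}$ is covered by the three intervals of length $\tau^{-k}$ centered at its midpoint and at distance $\tau^{-k}$ on either side. We can therefore choose $b^k\in G_k$ such that, for every $i$,

$$|b_i^k-b_i|\le\tfrac12\tau^{-k}\quad\text{and}\quad b_i^k-b_i^{k-1}\in\{0,\pm\tau^{-k}\}.$$

Put $z^{k_0,i}=b^{k_0}$ for $i=1,\dots,n$. For $k>k_0$, let $j\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$. To form $z^{k,i}$, first replace coordinate $j$ of $z^{k-1,i}$ by coordinate $j$ of $z^{k-1,j}$. Then change coordinate $i$ from $b_i^{k-1}$ to $b_i^k$. This uses one crossover and at most one mutation.

By induction, coordinate $i$ of $z^{k,i}$ equals $b_i^k$. Each other coordinate $j$ is refreshed once in every $n$ stages, so it equals $b_j^l$ for some $l\ge k-n$. Thus $Z_k=\{z^{k,1},\dots,z^{k,n}\}$ has the three properties.

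It remains to dispense with crossover when $\tau^n\le2n+1$. This inequality holds only if $n=1$ and $\tau\le3$, or if $n=\tau=2$. For $n=1$, the crossover above merely copies a point, so it can be omitted.

For $n=\tau=2$, we take $Z_k=\{z^k\}$ with $\|z^k-b\|_1\le2^{-k}$. The starting point satisfies this bound. Put $\delta=2^{-k}$, and let $u\ge v$ be the absolute values of the two coordinates of $z^{k-1}-b$, so that $u+v\le2\delta$. A step of length $\delta$ toward $b$ in the coordinate with error $u$ gives

$$\|z^k-b\|_1=|u-\delta|+v=\max\{u+v-\delta,\ \delta-u+v\}\le\delta .$$

These sets have the three properties and use mutation alone. ■

## 5 Discussion

The requirement that the best point be selected with probability at least $\pi$ is what gives EPSAs their convergence theory. Under the hypotheses of Theorem 1, the same requirement prevents convergence to a second minimizer. Thus a niching method for these algorithms must control the step length as well as the survival of individuals.

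The necessary change is small. The threshold in Theorem 2 decays more slowly than any negative power of $k$, and above it the successful runs still refine the mesh in a bounded expected number of generations. The squared logarithm arises because a niche must fall behind over about $\log_\tau(1/\pi)$ consecutive stages, each about $\tau^{\lceil 2n/N\rceil}$ times as likely as the last. The same exponent is familiar from Mahler's partition problem [4].

Theorem 3 gives crossover a role that is absent from the original analysis, where it only supplies additional trial steps. Crossover is known to shorten running times on some discrete problems [1]. Here it allows different lines of descent to refine different coordinates simultaneously, and this can determine whether convergence occurs at all.

We close with the limits of our analysis.

- We assume that $\tau$ is an integer, whereas [9] allows rational values. For nonintegral $\tau$ the mesh becomes much finer than the step length, and our proofs of Lemmas 3 and 5 do not apply. We leave this case open, along with degenerate minimizers and bound constraints.

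- The thresholds are sharp in the worst case over nondegenerate minimizers. When the leader approaches a minimizer with a nondiagonal Hessian, a weaker relaxation might suffice. We have also not determined the best constant in Theorem 3(c).

- Theorem 3 concerns mutation by a single offset, as in the basic EPSA. Variants that add several offsets at once need a separate analysis.

- Exclusion is an asymptotic statement. Our lower bounds on the probability of losing a niche at a given stage can be very small, so a large population may locate several minimizers to a fixed precision before exclusion takes effect.
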